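# Worst-case behaviour of SQP with exact Hessians on convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Global convergence theorems for linesearch sequential quadratic programming (SQP) usually assume that the matrices in the subproblems are bounded. For exact Hessians of the Lagrangian this is an assumption on the dual sequence. We determine what happens without it, for Armijo linesearch on the $\ell_1$ penalty function, a strongly convex objective, and smooth convex inequality constraints that define a bounded set and satisfy the Slater condition. If the multipliers are updated with the primal stepsize, the method converges, but its worst-case iteration count is exponential in a bound on the problem constants, already for two variables and one constraint. If the multipliers of the subproblem are used, the method can stay away from the feasible set forever, from an open set of starting points. More generally, let the dual stepsize be $\tau(\alpha)$, where $\alpha$ is the primal stepsize, $\tau$ is nondecreasing, $\tau(\alpha)/\alpha$ is nonincreasing and $\tau(1)=1$. The method converges on all such problems if and only if $\int_0^1d\alpha/\tau(\alpha)=\infty$, and the same integral governs upper and lower complexity bounds. Finally, limiting the norm of the multipliers by the reciprocal of the constraint violation gives a polynomial bound, and alters them only finitely many times.

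**Keywords** Sequential quadratic programming · Exact Hessian · Global convergence · Worst-case complexity · Slater condition

**Mathematics Subject Classification** 90C55 · 90C25 · 65K05

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in D=\{x\in\mathbb R^n\mid g_i(x)\le0,\ i=1,\dots,m\}.\tag{1}$$

Throughout, $f$ and $g$ are twice continuously differentiable, each $g_i$ is convex, $D$ is bounded, and the Slater condition holds: $g(\hat x)<0$ for some $\hat x$. At an iterate $x^k$, the SQP method computes the solution $d^k$ and a multiplier $\mu^k\ge0$ of

$$\text{minimize } \langle f'(x^k),d\rangle+\tfrac12\langle H_kd,d\rangle\quad\text{subject to } g_i(x^k)+\langle g_i'(x^k),d\rangle\le0,\ i=1,\dots,m.\tag{2}$$

Following Han [8], it then sets $x^{k+1}=x^k+\alpha_kd^k$, with $\alpha_k$ found by a linesearch on

$$\psi_\beta(x)=f(x)+\beta p(x),\qquad p(x)=\sum_{i=1}^m\max\{0,g_i(x)\}.$$

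In the original method of Wilson [17], the matrix is the Hessian of the Lagrangian,

$$H_k=f''(x^k)+\sum_{i=1}^m\lambda_i^kg_i''(x^k),\tag{3}$$

where $\lambda^k\ge0$ is the current dual iterate. We write its update as

$$\lambda^{k+1}=\lambda^k+\tau(\alpha_k)(\mu^k-\lambda^k).\tag{4}$$

The two usual rules are $\tau\equiv1$, that is $\lambda^{k+1}=\mu^k$, and $\tau(\alpha)=\alpha$, as in [12, Algorithm 18.3].

Convergence statements for such methods take some of the following for granted (see [2, 8] and the discussion in [15]):

- (A1) $\{x^k\}$ is bounded;
- (A2) $\{\mu^k\}$ is bounded;
- (A3) $\{H_k\}$ is bounded and uniformly positive definite.

Solodov [15] argued that convergence should follow from the problem data alone. Using a safeguard in the linesearch, he derived (A1) and (A2) from (A3). For the matrices (3), however, that argument is circular, because it is the boundedness of the multipliers that would give (A3). Other analyses also assume bounded matrices [4, 13], or secure them by replacing the SQP multipliers with zero or least-squares estimates [14]. The $O(\varepsilon^{-2})$ complexity bound in [7] is for models with uniform constants and does not cover (3) with (4).

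The difficulty is visible for $n=m=1$. If the constraint in (2) is active, then

$$\mu^k=\frac{g(x^k)\,g''(x^k)}{g'(x^k)^2}\,\lambda^k+\text{terms independent of }\lambda^k.$$

At an infeasible point the factor can exceed one, so large multipliers produce larger ones. In higher dimensions they can also make $H_k$ ill-conditioned, the direction long and the stepsize small. The point then remains infeasible and the process repeats.

We find out exactly when this feedback defeats the method. Call $\tau:(0,1]\to(0,1]$ *admissible* if it is nondecreasing, $\tau(\alpha)/\alpha$ is nonincreasing, and $\tau(1)=1$. In particular $\tau(\alpha)\ge\alpha$. Set

$$\Omega(s)=\int_{1/s}^1\frac{d\alpha}{\tau(\alpha)},\qquad s\ge1.$$

Let $\kappa$ bound the constants of the problem, as specified in Sect. 2, and let $C$ denote quantities polynomial in $\kappa$. For strongly convex $f$, the matrices (3) and admissible $\tau$, we prove the following.

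- (i) Convergence holds for all problems if and only if $\Omega$ is unbounded. In that case the worst-case number of iterations needed to reach a Karush–Kuhn–Tucker (KKT) residual $\varepsilon<1/2$ lies between $c\,\Omega^{-1}(c\kappa)$ and $C\,\Omega^{-1}(C)^4\varepsilon^{-2}$, for large $\kappa$ and some $c>0$ (Theorems 1 and 3).
- (ii) For $\tau(\alpha)=\alpha$ we have $\Omega=\ln$, so the worst case is exponential. A lower bound $\exp(\kappa^c)$ remains when derivatives up to any fixed order are bounded by $\kappa$ (Theorem 3).
- (iii) For $\tau\equiv1$, failure occurs from an open set of starting points, on an explicit problem in three variables (Theorem 4).
- (iv) Replacing (4) by a simple multiplier safeguard gives the bound $C\varepsilon^{-2}$, with $\lambda^{k+1}=\mu^k$ on all but at most $C$ iterations (Theorem 2).

The upper bounds also cover nonconvex $f$ when its Hessian is convexified. Local convergence rates are not discussed.

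Several earlier examples are related to ours. The failure in [16] involves nonconvex constraints. Those in [9, 10] concern unconstrained Newton methods whose Hessians degenerate, whereas our matrices are uniformly positive definite. Exponential complexity is shown in [6] for trust-region methods with matrices that are allowed to grow with $k$. Here the growth is generated by the method itself, from exact second derivatives of a convex problem. The technique of building a function around a prescribed orbit is taken from [5, 9].

## 2 SQP algorithm and its global convergence

Subproblem (2) is feasible, since $\hat x-x^k$ satisfies its constraints. For positive definite $H_k$, the pair $(d^k,\mu^k)$ is characterized by

$$f'(x^k)+H_kd^k+\sum_i\mu_i^kg_i'(x^k)=0,\qquad \min\{\mu_i^k,\,-g_i(x^k)-\langle g_i'(x^k),d^k\rangle\}=0\quad\forall i.\tag{5}$$

Put

$$q_k=\langle H_kd^k,d^k\rangle,\qquad \Delta_k=\langle f'(x^k),d^k\rangle-\beta_kp(x^k)+\tfrac12q_k .$$

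**Algorithm 1** Take $x^0\in\mathbb R^n$, $\lambda^0\ge0$, $\bar p>0$, $\delta>0$ and $\sigma,\theta\in(0,1)$. Let $\beta_{-1}=0$. For $k=0,1,\dots$:

1. Select a positive definite $H_k$ and find $(d^k,\mu^k)$ from (2). If $d^k=0$, stop.
2. Let $\gamma_k$ be the largest $\mu_i^k$ with $g_i(x^k)>0$, or zero if $x^k\in D$. Set $\beta_k=\gamma_k+\delta$ if $\beta_{k-1}\le\gamma_k$, and $\beta_k=\beta_{k-1}$ otherwise.
3. Let $\alpha_k$ be the largest $\alpha\in\{1,\theta,\theta^2,\dots\}$ such that
$$\psi_{\beta_k}(x^k+\alpha d^k)\le\psi_{\beta_k}(x^k)+\sigma\alpha\Delta_k,\tag{6}$$
$$p(x^k+\alpha d^k)\le\max\{\bar p,p(x^k)\}.\tag{7}$$
4. Set $x^{k+1}=x^k+\alpha_kd^k$. Define $\lambda^{k+1}$ by (4) on all iterations, or else on all iterations by
$$\lambda^{k+1}=\frac{\mu^k}{\max\{1,\ \|\mu^k\|_1\,p(x^{k+1})\}}.\tag{8}$$

Step 2 and the test (6) come from [15]. The test (7) is a variant of the safeguard used there (see also [11]). If $f$ is bounded below on $\mathbb R^n$, for instance strongly convex, then (6) implies (7) whenever $\bar p\ge p(x^0)+(f(x^0)-\inf f)/\delta$. This follows from (13) below with $f_*=\inf f$. So our results include the method without (7).

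Truncating multipliers is a familiar device in augmented Lagrangian methods [1]. The level in (8) requires no estimate of the true multipliers.

If the algorithm stops, (5) shows that $x^k$ is a KKT point, so we consider infinite runs. By (7), the iterates lie in

$$X=\{x\mid p(x)\le\max\{\bar p,p(x^0)\}\},$$

which is convex, and compact because $D$ is nonempty and bounded. We say that an instance has *size at most* $\kappa\ge2$ if:

- (S1) $m$, $\|\lambda^0\|_1$ and $p(x^0)$ are at most $\kappa$, $\|x\|\le\kappa$ on $X$, and $g_i(\hat x)\le-1/\kappa$ for all $i$;
- (S2) the first and second derivatives of $f$ and of each $g_i$ have norm at most $\kappa$ within distance one of $X$;
- (S3) $\kappa^{-1}\|d\|^2\le\langle H_kd,d\rangle\le\kappa(1+\|\lambda^k\|_1)\|d\|^2$ for all $d$ and $k$.

Conditions (S1) and (S2) always hold for some $\kappa$. For the matrices (3), (S3) follows from (S2) when $f''\succeq\kappa^{-1}I$ on $X$. For general $f$, it holds if the eigenvalues of $f''(x^k)$ below $1/\kappa$ are raised to $1/\kappa$. Thus no bound on an iterative sequence is being assumed.

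In this section $C\ge1$ denotes quantities, varying from line to line, that are bounded by polynomials in $\kappa$ depending only on $\sigma,\theta,\delta,\bar p$. We write $\ell_k=1+\|\lambda^k\|_1$ and $\Lambda_k=\max_{j\le k}\ell_j$.

**Proposition 1** *On an instance of size at most $\kappa$, Algorithm 1 is well defined, and*

$$\|\mu^k\|_1+q_k\le C\big(1+\sqrt{\ell_kq_k}\big),\qquad q_k\le C\big(1+\|\mu^k\|_1p(x^k)\big),\tag{9}$$

$$\|\mu^k\|_1+q_k\le C\ell_k,\qquad\beta_k\le C\Lambda_k,\qquad\alpha_k\ge\frac1{C\Lambda_k},\tag{10}$$

$$\sum_k\frac{\alpha_kq_k}{\Lambda_k}\le C.\tag{11}$$

*Proof* We omit the index $k$ and the argument $x^k$. Multiplying the first equation in (5) by $d$ and using complementarity gives

$$\langle f',d\rangle+q=\langle\mu,g\rangle.\tag{12}$$

By (S2) and (S3), $|\langle f',d\rangle|\le\kappa\sqrt{\kappa q}\le(\kappa^3+q)/2$. Together with (12), this proves the second inequality in (9).

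Next multiply the same equation by $\hat x-x$. Convexity gives $\langle g_i',\hat x-x\rangle\le-1/\kappa-g_i$, so

$$\kappa^{-1}\|\mu\|_1+\langle\mu,g\rangle\le\langle f'+Hd,\hat x-x\rangle\le2\kappa\big(\kappa+\sqrt{\kappa\ell q}\big).$$

Since $\langle\mu,g\rangle\ge(q-\kappa^3)/2$, the first inequality in (9) follows. It implies the first bound in (10), and Step 2 then gives the second.

Step 2 ensures $\langle\mu,g\rangle\le\beta p$, so (12) yields $\Delta\le-q/2<0$. For $0<\alpha\le\min\{1,1/\|d\|\}$, Taylor's formula and the constraints of (2) give

$$p(x+\alpha d)\le(1-\alpha)p(x)+\tfrac12\kappa^2\alpha^2\|d\|^2,$$

$$\psi_\beta(x+\alpha d)\le\psi_\beta(x)+\alpha\Delta+C(1+\beta)\alpha^2\|d\|^2 .$$

We have both $\|d\|^2\le-2\kappa\Delta$ and $\|d\|^2\le C\ell$. Hence (6) and (7) hold for all $\alpha\le1/(C\Lambda)$, which proves the last bound in (10).

Finally, let $f_*=\min_Xf$ and consider the shifted penalty function (as in [3]),

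$$V_k=\frac{f(x^k)-f_*}{\beta_k}+p(x^k)\ge0 .$$

Since $\beta_{k+1}\ge\beta_k\ge\delta$, (6) implies

$$V_{k+1}\le V_k-\frac{\sigma\alpha_kq_k}{2\beta_k}.\tag{13}$$

As $V_0\le C$, summation proves (11). □

Progress will be measured by the KKT residual

$$\rho_k=\Big\|f'(x^k)+\sum_i\mu_i^kg_i'(x^k)\Big\|+\sum_i\big|\min\{\mu_i^k,-g_i(x^k)\}\big|\ \ge\ p(x^k).$$

**Proposition 2** *In the setting of Proposition 1, suppose that $\Lambda_k\le\Lambda$ for all $k$. Then the sequences $x^k,\mu^k,\beta_k,H_k$ are bounded, and $\rho_k>\varepsilon$ for at most $C\Lambda^4\varepsilon^{-2}$ indices. All accumulation points of $\{x^k\}$ are KKT points. If $f$ is strongly convex, $\{x^k\}$ converges to the solution.*

*Proof* Boundedness follows from (10) and (S3). By (5), $\rho_k\le C\Lambda\|d^k\|$, so $\rho_k^2\le C\Lambda^2q_k$. By (10) and (11), $\sum_kq_k\le C\Lambda^2$. Thus $\sum_k\rho_k^2\le C\Lambda^4$, and the remaining assertions follow. □

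It remains to bound $\Lambda_k$. The key observation is that the stepsizes of the iterations that increase $\Lambda_k$ have a finite sum.

**Theorem 1** *Let Algorithm 1 use (4) with an admissible $\tau$, on an instance of size at most $\kappa$. Then $\Omega(\Lambda_k)\le C$ for all $k$. If $\Omega$ is unbounded, the conclusions of Proposition 2 hold with $\Lambda=\Omega^{-1}(C)$. For $\tau(\alpha)=\alpha$, they hold with $\Lambda=e^C$.*

*Proof* If $\Lambda_{k+1}>\Lambda_k$, then (4) forces $1+\|\mu^k\|_1>\Lambda_k$. By (9), there is a polynomially bounded $C_0$ such that this implies $q_k\ge\Lambda_k/C$ whenever $\Lambda_k\ge C_0$. Let

$$\mathcal K=\{k\mid\Lambda_{k+1}>\Lambda_k\ge C_0\}.$$

By (11), $\sum_{k\in\mathcal K}\alpha_k\le C$.

Let $k\in\mathcal K$. By (4) and (10), $\Lambda_{k+1}-\Lambda_k\le C\tau(\alpha_k)\Lambda_k$. Admissibility and $\alpha_k\ge1/(C\Lambda_k)$ give

$$\frac{\tau(\alpha_k)}{\alpha_k}\le C\Lambda_k\,\tau\Big(\frac1{C\Lambda_k}\Big)\le C\Lambda_k\,\tau(1/\Lambda_k).$$

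The derivative $\Omega'(s)=1/(s^2\tau(1/s))$ is decreasing, so

$$\Omega(\Lambda_{k+1})-\Omega(\Lambda_k)\le\frac{C\tau(\alpha_k)}{\Lambda_k\tau(1/\Lambda_k)}\le C\alpha_k .$$

The first $\Lambda_k$ that reaches $C_0$, if there is one, is at most $C$ by (10). Also $\Omega(s)\le\ln s$. Summing over $\mathcal K$ completes the proof. □

**Theorem 2** *Let Algorithm 1 use (8), on an instance of size at most $\kappa$. Then the conclusions of Proposition 2 hold with $\Lambda=C$. In particular, $\rho_k>\varepsilon$ for at most $C\varepsilon^{-2}$ indices. Moreover, $\lambda^{k+1}=\mu^k$ for all but at most $C$ indices.*

*Proof* By (8) and (S1), $\ell_kp(x^k)\le C$ for all $k$. Substituting the second inequality of (9) into the first, we obtain

$$\|\mu^k\|_1\le C\Big(\sqrt{\ell_k}+\sqrt{\|\mu^k\|_1}\Big),$$

and hence $\|\mu^k\|_1\le C\sqrt{\ell_k}$. Therefore $\ell_{k+1}\le C\sqrt{\ell_k}$, and by induction $\ell_k\le\max\{\ell_0,C^2\}$. Proposition 2 now applies. Finally, $\lambda^{k+1}\ne\mu^k$ requires $\rho_{k+1}\ge p(x^{k+1})>1/\|\mu^k\|_1\ge1/C$, which happens at most $C$ times. □

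## 3 Lower bounds for the iteration count

From now on $H_k$ is the exact Hessian (3), the dual update is (4) with an admissible $\tau$, and $\lambda^0=0$. In this section we fix an integer $r\ge2$. The letters $K$ and $c$ denote positive constants depending only on $\sigma,\theta,\bar p,r$.

We first show that a sequence of small stepsizes with a small sum can be forced on the method, provided the multipliers have time to grow.

**Proposition 3** *There is $\bar\alpha>0$, depending only on $\sigma,\theta,r$, with the following property. Let $\alpha_k$, $0\le k<N\le\infty$, be a nonincreasing sequence of integer powers of $\theta$. Let $h_k\ge0$, with all $h_k=0$ if $N=\infty$. Suppose that*

$$\alpha_0\le\bar\alpha,\qquad\sum_k\alpha_k\le\frac1{100},\qquad\Big(\frac{\alpha_0}{\alpha_k}\Big)^{r+1}\le\prod_{j<k}\big(1+(3+h_j)\tau(\alpha_j)\big)\quad\forall k<N.\tag{14}$$

*Then there is a problem (1) with $n=2$, $m=1$ and $f''\succeq I$ on which Algorithm 1, started at $(0,1)$, takes the stepsizes $\alpha_k$ and has $p(x^k)\ge1/2$ for all $k<N$.*

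*The data are $C^r$, and $C^\infty$ if $N<\infty$. The size is at most $K\alpha_0^{-(r+1)}(1+\max_kh_k)$. Within distance one of $X$, the derivatives of order at most $r$ are bounded by a polynomial in $1/\alpha_0$ and the largest $(1+h_k)/\alpha_k$ with $h_k>0$.*

*Proof* Write $x=(t,u)$ and $\chi(v)=\sqrt{1+v^2}-1$. Fix three $C^\infty$ functions on $\mathbb R$:

- a convex $\varphi$, with $\varphi(t)=1+t+2t^2$ for $t\ge-1/20$, $\varphi'\ge1/2$ on $[-3,0]$, and $\varphi(t)\to+\infty$ as $t\to-\infty$;
- an even convex $W$, with $W=0$ on $[-1,1]$, $W''\ge1$ outside $[-2,2]$, and $W(2/\theta-1)\ge2$;
- a cutoff $\zeta$ with values in $[0,1]$, equal to one on $[-2,2]$ and to zero outside $[-3,3]$.

*The orbit.* Set $t_0=0$, $u_k=(-1)^k$, $v_k=\varphi(t_k)/\varphi'(t_k)$ and $t_{k+1}=t_k-\alpha_kv_k$. On $[-1/50,0]$ we have $1/2\le\varphi'\le\varphi\le1$. By induction and (14), $t_k\in[-1/50,0]$ and $v_k\in[1,2]$. Put

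$$x^k=(t_k,u_k),\qquad d^k=(-v_k,-2u_k/\alpha_k),$$

so that $x^{k+1}=x^k+\alpha_kd^k$.

Let $\varepsilon_k=\alpha_k^{r+1}$ and $l_0=a=1/\varepsilon_0$. Define recursively

$$s_k=\frac{u_k}{v_k}\Big(\frac2{\alpha_k}+\frac{2/\alpha_k-1}{l_k\varepsilon_k}\Big),\qquad \nu_k=\frac{v_k-t_k+(4+h_k)l_kv_k+|s_k|(2/\alpha_k-1)}{\varphi'(t_k)},$$

$$l_{k+1}=l_k+\tau(\alpha_k)(\nu_k-l_k).$$

Then $\nu_k\ge(4+h_k)l_k$, so $l_{k+1}\ge(1+(3+h_k)\tau(\alpha_k))l_k$. By (14),

$$l_k\varepsilon_k\ge1,\qquad\text{and hence}\qquad|s_k|\le4/\alpha_k.\tag{15}$$

*The problem.* Let $\zeta_k(t)=\zeta(9(t-t_k)/\alpha_k)$. These functions vanish for $|t-t_k|>\alpha_k/3$, so their supports are disjoint and lie in $[-1/20,1/20]$. With $w_k=\alpha_k^2/(1+h_k)$, define

$$S_k(t)=h_kw_k^2\,\chi\Big(\frac{t-t_k}{w_k}\Big)\zeta_k(t),\qquad P_k(t,u)=\frac{\varepsilon_k}2\,\zeta_k(t)^2\big(u-u_k-s_k(t-t_k)\big)^2\zeta(u),$$

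$$g(t,u)=\varphi(t)+W(u)+\sum_k\big(S_k(t)+P_k(t,u)\big),\qquad f(x)=\tfrac12\|x\|^2+a\,g(x).$$

By (15), the expression $u-u_k-s_k(t-t_k)$ is bounded by $K$ on the support of $P_k$, and each differentiation in $t$ costs a factor at most $K/\alpha_k$. Thus all derivatives of $P_k$ of order at most $r$ are bounded by $K\alpha_k$. Since the supports are disjoint, $g$ is $C^r$ also when $N=\infty$.

The factor multiplying $\zeta_k$ in $S_k$ is at most $\alpha_k^3$ on the support. Its first derivative is at most $\alpha_k^2$ in modulus, and its second derivative lies in $[0,h_k]$. Therefore

$$-K\alpha_k\le S_k''\le h_k+K\alpha_k .$$

The higher derivatives of $S_k$ are polynomially bounded in $(1+h_k)/\alpha_k$.

We check that $g$ is convex for small $\bar\alpha$. On the support of $\zeta_k$ we have $\varphi''+S_k''\ge3$. For $|u|\ge2$, convexity follows from $W''\ge1$ and $\|P_k''\|\le1$. For $|u|\le2$, we have

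$$\partial_{uu}P_k=\varepsilon_k\zeta_k^2,\qquad|\partial_{tu}P_k|\le K\varepsilon_k\zeta_k/\alpha_k,\qquad|\partial_{tt}P_k|\le K\varepsilon_k/\alpha_k^2 .$$

Completing the square gives $\langle P_k''d,d\rangle\ge-K\varepsilon_k\alpha_k^{-2}d_t^2\ge-d_t^2$. So $g''\succeq0$ on all the supports. It is also positive semidefinite elsewhere, where it equals $(\varphi+W)''$.

Since $g\ge\varphi+W$, the sets $D$ and $X$ lie in a fixed compact set. Also $g(-3,0)=\varphi(-3)\le-1/2$. This proves the assertions about the data and the size.

*The subproblems.* At $x^k$,

$$g=\varphi(t_k)\ge\tfrac12,\qquad g'=(\varphi'(t_k),0),\qquad\langle g''d,d\rangle=(4+h_k)d_t^2+\varepsilon_k(d_u-s_kd_t)^2 .$$

Suppose that the algorithm has reached $x^k$ with $\lambda^k=l_k-a$, as it has for $k=0$. Then $H_k=I+l_kg''(x^k)$. The definitions of $s_k$ and $\nu_k$ are precisely the two components of the equation

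$$x^k+H_kd^k+\nu_kg'(x^k)=0 .$$

Moreover, $g(x^k)+\langle g'(x^k),d^k\rangle=0$. Hence $d^k$ solves (2), with the unique multiplier $\mu^k=\nu_k-a>0$.

*The linesearch.* Put $B=a+\beta_k$. Then $B\ge\nu_k\ge\alpha_k^{-3}$, and $\psi_{\beta_k}=\frac12\|x\|^2+Bg$ wherever $g>0$. Direct calculation gives

$$\Delta_k\ge-\frac2{\alpha_k}-B\varphi(t_k),\qquad\psi_{\beta_k}(x^{k+1})-\psi_{\beta_k}(x^k)\le\alpha_k\big(1-B\varphi(t_k)+8\alpha_kB\big).$$

As $1+2/\alpha_k\le3\alpha_kB$, the stepsize $\alpha_k$ satisfies (6) if $\bar\alpha\le(1-\sigma)/22$. It satisfies (7) because $\varphi(t_{k+1})<\varphi(t_k)$.

If $\bar\alpha\le\theta/100$, the trial point for $\alpha_k/\theta$ has $t\ge-1/20$ and $|u|=2/\theta-1$. At that point $g\ge2$, and so

$$\psi_{\beta_k}\ge2B>1+B\ge\psi_{\beta_k}(x^k).$$

By convexity of $\psi_{\beta_k}$, this stepsize and all larger ones violate (6). Thus the algorithm takes $\alpha_k$, and (4) gives $\lambda^{k+1}=l_{k+1}-a$. The induction is complete. □

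**Theorem 3** *Let Algorithm 1 use (3) and (4), with an admissible $\tau$ and $\lambda^0=0$. Each assertion below is realized by a problem (1) with $n=2$, $m=1$, $f''\succeq I$ and $x^0=(0,1)$.*

*(a) If $\Omega$ is bounded, there is a $C^r$ problem on which $p(x^k)\ge1/2$ for all $k$.*

*(b) If $\Omega$ is unbounded, then for every large $\kappa$ there is a $C^\infty$ problem of size at most $\kappa$ on which $p(x^k)\ge1/2$ for all $k\le c\,\Omega^{-1}(c\kappa)$.*

*(c) For every large $\kappa$ there is a $C^\infty$ problem of size at most $\kappa$, with derivatives of orders $1,\dots,r$ bounded by $\kappa$ within distance one of $X$, on which $p(x^k)\ge1/2$ for all $k\le\exp(\kappa^c)$.*

*Proof* Put $b=(r+1)\ln(1/\theta)$. For (a) and (b), take $h_k=h$ constant. For $j=j_0,j_0+1,\dots$, repeat the stepsize $\theta^j$ exactly

$$n_j=\Big\lceil\frac{2b}{\min\{1,(3+h)\tau(\theta^j)\}}\Big\rceil$$

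times. Since $\ln(1+y)\ge\frac12\min\{1,y\}$ for $y\ge0$, each such block multiplies the product in (14) by at least $\theta^{-(r+1)}$. So the last condition in (14) holds.

Monotonicity of $\tau$ gives $(1-\theta)\theta^j/\tau(\theta^j)\le\Omega(\theta^{-j-1})-\Omega(\theta^{-j})$. Therefore

$$\sum_{j=j_0}^{J-1}n_j\theta^j\le\frac{(1+2b)\theta^{j_0}}{1-\theta}+\frac{2b\big(\Omega(\theta^{-J})-\Omega(\theta^{-j_0})\big)}{(1-\theta)(3+h)}.\tag{16}$$

(a) Take $h=0$. For large $j_0$ we have $\theta^{j_0}\le\bar\alpha$, and the right side of (16) is at most $1/100$ for all $J$. Apply Proposition 3 with $N=\infty$.

(b) Fix $j_0$ such that $\theta^{j_0}\le\bar\alpha$ and the first term on the right of (16) is at most $1/400$. For large $h$, let $J>j_0$ be the largest integer with

$$\Omega(\theta^{-J})\le\frac{(1-\theta)h}{800\,b}.$$

The blocks $j_0,\dots,J-1$ have total sum at most $1/200$. Follow them with $\lfloor\theta^{-J}/200\rfloor$ stepsizes equal to $\theta^J$. Then (14) holds, $N\ge c\,\Omega^{-1}(ch)$, and the size is at most $K(1+h)$. Choose $h$ proportional to $\kappa$.

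(c) For large $j$, begin with $M=\lfloor\theta^{-j}/200\rfloor$ stepsizes $\theta^j$, each with $h_k=\theta^{-j}$. Since $\tau(\alpha)\ge\alpha$, each of them at least doubles the product in (14).

Let $J$ be the largest integer with $\theta^{-(r+1)J}\le2^M$; for large $j$ it exceeds $j$. Continue with $\lfloor\theta^{-J}/200\rfloor$ stepsizes $\theta^J$, each with $h_k=0$. Then (14) holds and $N\ge c\,2^{M/(r+1)}$. The size and the derivative bounds are polynomial in $\theta^{-j}$. Choose the largest $j$ for which they do not exceed $\kappa$. □

Theorems 1 and 3 give assertions (i) and (ii) of the Introduction. The worst case is exponential for $\tau(\alpha)=\alpha$ and doubly exponential for $\tau(\alpha)=\alpha(1+\ln(1/\alpha))$. Convergence can fail for $\tau(\alpha)=\alpha^\gamma$ with any $0\le\gamma<1$. We do not determine the exact power of $\kappa$ inside $\Omega^{-1}$.

The proof of Proposition 3 used only the property $\beta_k\ge\mu^k$ of the penalty parameter, and every rejected step violates (6). The lower bounds therefore persist under any penalty rule with this property, monotone or not, and with or without the safeguard (7).

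## 4 Failure from an open set of starting points

The problems of Sect. 3 are tailored to a single orbit. When the dual stepsizes stay away from zero, as for $\lambda^{k+1}=\mu^k$, failure can be stable under changes of the starting point.

We use the following ingredients:

- $\chi(v)=\sqrt{1+v^2}-1$, as before;
- a convex $C^\infty$ function $E$ on $\mathbb R^2$ that majorizes the Euclidean norm and equals it outside the disc of radius $1/2$;
- the number $a=\max\{0,1-2\theta\}$;
- an even convex $C^\infty$ function $\omega$ with $\omega=-1$ on $[-a,a]$ and $\omega(1)\ge9$. For $\theta\ge1/2$, one can take $\omega(u)=10u^2-1$.

For $x=(t,z,u)$, small $\eta>0$, $L=\eta^{-3}$ and $s=\pm1$, define

$$\begin{aligned}f(x)&=\tfrac12\big((t-z)^2+(t-2z)^2+(2t-u)^2\big),\\ g_s(x)&=L+t+sz+\eta\Phi_s(x),\qquad g_3(x)=\omega(u),\qquad g_4(x)=-t-3L,\\ \Phi_s(x)&=E(2+su,t)-(2+su)+\chi(sz-t/2)+\eta\chi(t).\end{aligned}\tag{17}$$

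The objective is a strongly convex quadratic, and the four constraints are convex. Since $\Phi_s\ge0$, feasible points satisfy $-3L\le t\le-L-|z|$ and $|u|<1$, so $D$ is bounded. For $\eta<1/5$, the point $(-2L,0,0)$ is a Slater point.

**Theorem 4** *Let Algorithm 1 use (3) and (4), with an admissible $\tau\ge\tau_0>0$ and $\lambda^0=0$. If $\eta$ is small enough, depending only on $\tau_0$ and $\omega$, then for problem (17) and every starting point with*

$$1<t<2,\qquad|z|<1,\qquad0<u<1/2,$$

*all iterates lie in $Y=\{t>0,\ t+|z|\le3,\ |u|\le1\}$. Their distance from $D$ is at least $L$, and $\|\lambda^k\|\to\infty$.*

*Proof* Constants $c,K>0$ and the symbols $O(\cdot)$, $o(\cdot)$, as $\eta\to0$, are uniform in $k$ and in the starting point. We omit the index $k$ and put $s=(-1)^k$. We prove by induction that $x\in Y$, $su\ge-a$, $\lambda_3=\lambda_4=0$, and, for $k\ge1$,

$$\lambda_{-s}\le\sqrt\eta\,\lambda_s,\qquad\lambda_st^2\ge\eta^{-2}.\tag{18}$$

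For a direction $d$, write $e=(d_t,d_z,td_u)$. On $Y$ we have $\partial_u\Phi_{\pm1}=O(t^2)$, so

$$g_{\pm1}=L+O(1),\qquad\langle g_{\pm1}',d\rangle=e_1\pm e_2+O(\eta)\|e\|.\tag{19}$$

Differentiating twice shows that $\langle\Phi_s''d,d\rangle$ lies between two positive constant multiples of $Q_s(e)+\eta e_1^2$, where

$$Q_s(e)=\Big(e_1-\frac{se_3}{2+su}\Big)^2+\Big(se_2-\frac{e_1}2\Big)^2 .$$

*The direction.* Let $d$ minimize the objective of (2) subject to the single equation $g_{-s}+\langle g_{-s}',d\rangle=0$, and let $\mu$ be its multiplier. We claim that

$$e=-2L\big((1,\,s/2,\,sb)+o(1)\big),\qquad b=\begin{cases}2t,&k=0,\\2+su,&k\ge1,\end{cases}\tag{20}$$

with $\mu\ge L/2$ for $k=0$, and $\mu\ge c\lambda_s/\eta$ for $k\ge1$.

For $k=0$ we have $H=f''$, and $f''$ maps $(2,1,4)$ to $(1,-1,0)$. Hence $\mu=L(1+o(1))$ and $d=-L((2,1,4)+o(1))$, as claimed.

For $k\ge1$, let $\bar d$ be the solution of the same equation whose scaled vector $\bar e$ is a multiple of $(1,s/2,sb)$. By (19), the factor is $-(2+o(1))L$. Since $Q_s(\bar e)=0$, (18) gives

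$$\langle H\bar d,\bar d\rangle\le KL^2\big(t^{-2}+\eta^2\lambda_s+\eta\lambda_{-s}\big)\le K\eta^{3/2}\lambda_sL^2 .$$

As $H\succeq f''$, we have $|\langle f',v\rangle|\le K+\langle Hv,v\rangle/4$ for every $v$. The optimality of $d$ then yields $\langle Hd,d\rangle\le3\langle H\bar d,\bar d\rangle+K$. Since $\langle Hd,d\rangle\ge c\eta\lambda_sQ_s(e)$, we obtain $Q_s(e)\le K\sqrt\eta\,L^2$.

The two linear forms in $Q_s$ and the form $e_1-se_2$ are uniformly independent. So this estimate, (19) and the equation imply (20). Finally,

$$\mu g_{-s}=\langle Hd,d\rangle+\langle f',d\rangle\ge c\eta^2\lambda_sL^2,$$

which gives $\mu\ge c\lambda_s/\eta$.

By (20), the linearizations of $g_s$ and $g_4$ at $d$ equal $-2L+o(L)$ and $-L+o(L)$. The linearization of $g_3$ equals $-1$ if $|u|\le a$. If $su>a$, it is at most $\omega(u)-\omega'(u)u\le\omega(0)=-1$, because $sd_u\le-1$. Hence $d=d^k$, and the only nonzero multiplier of (2) is $\mu^k_{-s}=\mu$.

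*Long steps are rejected.* Define $\alpha_*$ by $s(u+\alpha_*d_u)=-1$. Then $\alpha_*=O(1/L)$. We have $(1+su)/b\le3/4$ and $|d_z|\le-d_t$. Hence, for $0\le\alpha\le\alpha_*$,

$$x+\alpha d\in Y,\qquad t/5\le t+\alpha d_t\le t.\tag{21}$$

As in (13), $V_k=f(x^k)/\beta_k+p(x^k)$ is nonincreasing. Using $\beta_0\ge L/2$ and $\omega(1/2)\le\omega(1)/2$, we get

$$V_k\le V_0\le2L+4+\tfrac12\omega(1)+o(1)<2L+\omega(1)\le p(x+\alpha_*d).$$

Since $f\ge0$, this gives $\psi_{\beta_k}(x+\alpha_*d)>\psi_{\beta_k}(x)$. By convexity, all $\alpha\ge\alpha_*$ are rejected. Thus $\alpha_k<\alpha_*<1$, and the stepsize $\alpha_k/\theta$ was tried and rejected.

*Short steps are accepted.* Suppose that $su>0$ and $|u+\alpha d_u|\le|u|$, so that $\alpha\le\alpha_*$. By (19)–(21), this step decreases $g_1+g_{-1}$ by $\alpha(4L+o(L))\ge\alpha p(x)$. It does not increase $g_3$, and $g_4$ stays negative. Hence $p(x+\alpha d)\le(1-\alpha)p(x)$. Also

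$$f(x+\alpha d)\le f(x)+\alpha\langle f',d\rangle+\tfrac12\alpha q_k .$$

So both (6) and (7) hold.

It follows that the rejected stepsize satisfies $s(u+\alpha_kd_u/\theta)<-su$, whence $su_{k+1}<(1-2\theta)su\le a$. If instead $su\le0$, then $su_{k+1}<0\le a$ directly. In both cases $(-s)u_{k+1}\ge-a$.

*The multipliers.* We have $\lambda^{k+1}_{-s}\ge\tau_0\mu$, $\lambda_s^{k+1}\le\lambda_s^k$ and $t_{k+1}\ge t_k/5$. For $k=0$ these give (18) at the next iterate, since $\mu\ge\eta^{-3}/2$. For $k\ge1$ they give

$$\lambda^{k+1}_{-s}\ge c\tau_0\lambda_s^k/\eta\ge\max\{25,\eta^{-1/2}\}\,\lambda_s^k$$

when $\eta$ is small. So (18) is preserved, and the multipliers grow geometrically. This completes the induction. The bound on the distance holds because $t\le-L$ on $D$. □

The proof is unchanged if (7) is omitted or replaced by the safeguard of [15]. Thus the bound on the matrices cannot be dropped from the convergence theorem of [15], even for exact Hessians of a strongly convex program. By Theorem 2, replacing the dual update with (8) gives convergence on the same problem from every starting point.
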